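# An approximation scheme for influence maximization in planar and minor-free networks, against a slightly damped optimum

Claude

*Autonomous unpublished manuscript*

**Abstract** In the independent cascade model, influence maximization is hard to approximate beyond $1-1/e$. We show that on planar networks, and on all networks that exclude a fixed minor, this barrier disappears if the benchmark is damped by an arbitrarily small constant. Fix $h$ and $\epsilon,\gamma>0$. We give a randomized polynomial-time algorithm for directed networks whose underlying graph has no $K_h$ minor, with arbitrary propagation probabilities and an arbitrary budget. Its spread is at least $1-\epsilon$ times the optimum of the damped network, in which each probability $p$ is replaced by $1-(1-p)^{1-\gamma}\ge(1-\gamma)p$. On general networks the $1-1/e$ barrier remains even for this benchmark. The algorithm is local search after a short greedy prefix. Its analysis rests on a locality theorem that holds in every network: after the prefix, and on average over a small range of dampings, almost all overlap between seeds is carried by paths that rarely cross. The exponent of the running time is very large, and the undamped problem remains open.

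**Keywords** Influence maximization · Independent cascade model · Approximation scheme · Minor-free graphs · Local search

## 1 Introduction

A word-of-mouth campaign gives a product to a few people and relies on them to pass it on. Suppose that an agency runs such a campaign in a region where information travels between neighboring households. It would like to plan the campaign piece by piece, since distant seeds should hardly compete for the same audience. Yet a chain of reliable contacts may cross the whole region, and many weak contacts may feed one influential person. Can piecewise planning still be nearly optimal?

Kempe et al. (2003) formalized the choice of seeds as *influence maximization*. In their independent cascade (IC) model, each edge $e$ of a directed graph transmits influence independently with probability $pp(e)$. The task is to choose $k$ seeds that maximize the *influence spread* $\sigma$, the expected number of nodes reached. The greedy algorithm achieves the ratio $1-1/e-\epsilon$, and in general no better ratio is possible.

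Wang et al. (2012) built a scalable heuristic on the hypothesis that influence is local. Their MIA model keeps a small *local influence region* around each node, and their *prefix excluding* variant removes earlier seeds before it computes the regions of later ones. They close by suggesting that locality should allow the graph to be partitioned, with interaction only along the boundaries. Their guarantees, however, concern a surrogate model in which locality holds by definition. This leaves two questions. In what sense is the true IC model local once a prefix of seeds is excluded? And when the graph can be partitioned, does this locality lead to better seeds than the ratio $1-1/e$ promises?

### 1.1 Our contribution

For $t\in(0,1]$, the network at *intensity* $t$ has the probabilities
$$pp_t(e)=1-(1-pp(e))^t .$$
Thus $t\cdot pp(e)\le pp_t(e)\le pp(e)$, and edges of probability 1 are unchanged. Let $\mathrm{OPT}_t$ be the largest spread of $k$ seeds at intensity $t$, and let $\mathrm{OPT}=\mathrm{OPT}_1$. A network is *$K_h$-minor-free* if its underlying undirected graph is. Planar networks are $K_5$-minor-free.

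**Theorem 1** *For all $h\ge2$ and $\epsilon,\gamma\in(0,1/2]$ there is a randomized polynomial-time algorithm with the following guarantee. Given a directed $K_h$-minor-free IC network on $n$ nodes and a budget $k\le n$, it returns a set $S$ of at most $k$ seeds such that, with probability at least $1-2^{-n}$,*
$$\sigma(S)\ \ge\ \max\{(1-\epsilon)\,\mathrm{OPT}_{1-\gamma},\ (1-1/e-\epsilon)\,\mathrm{OPT}\}.$$

There is no assumption on degrees, probabilities, symmetry, cycles, the length of cascades or the budget. Among minor-closed classes of graphs the theorem is best possible, since its conclusion fails for the class of all graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 1).

The damping is a real restriction. Near a critical point, or when influence passes through long chains of uncertain edges, $\mathrm{OPT}_{1-\gamma}$ can be much smaller than $\mathrm{OPT}$. Section 3.3 gives two consequences that compare with the undamped optimum. The running time is $n^{O(r)}$ with $r$ doubly exponential in a polynomial of $1/(\epsilon\gamma)$, so the result is theoretical and we report no experiments.

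The main difficulty is that the spread is an average over exponentially many realizations of the network. Each realization is minor-free, but it joins different seeds along different routes, and an average of planar graphs can be an expander. We need one partition of the seeds that serves the realizations on average.

We obtain it from a locality theorem that holds in every network (Theorem 3). After a greedy prefix of $\epsilon k$ seeds, and on average over intensities in $[1-\gamma,1]$, two statements hold for almost all of the remaining influence.

1. The set of nodes that reach a target is touched by few seeds, even in an *independent* realization.
2. The influence of a seed comes from cascades of size $O(\mathrm{OPT}/k)$, rather than from rare large cascades.

Together they show that the routes along which seeds overlap seldom cross, even between independent realizations. In a minor-free graph, such routes can be cut into pieces of bounded size.

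### 1.2 Related work

Borgs et al. (2014) obtained the ratio $1-1/e-\epsilon$ in nearly linear time for fixed $k$. Seddighin (2026) and Zhang (2026) removed the dependence on $k$. On undirected networks the greedy algorithm exceeds $1-1/e$ by a small constant (Khanna and Lucier 2014), but the problem is APX-hard (Schoenebeck and Tao 2019).

Bharathi et al. (2007) gave a fully polynomial approximation scheme for trees. Recent work computes exact spreads on graphs of bounded pathwidth (Nakamura and Nishino 2026) and exact greedy solutions on graphs of bounded treewidth (Požar 2026). We know of no earlier constant ratio above $1-1/e$ for planar networks with arbitrary directed probabilities, with or without damping. The layering method of Baker (1994) does not apply directly, because a cascade may cross any number of layers.

The analysis of local search through separators is due to Mustafa and Ray (2010) and Chan and Har-Peled (2012). Cohen-Addad et al. (2016) used it for clustering in minor-free graphs. Closest to our work, Chaplick et al. (2018) used it for maximum coverage problems that admit a planar exchange graph. Section 3.2 follows this method. What is new is the construction of the partition when the coverage is random and no such exchange graph is available.

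We also borrow several other ideas. Guo et al. (2020) and Zhang (2026) reserve a few seeds in advance, in order to speed up sampling. Lemma 2 is a sprinkling argument in the style of Grimmett and Marstrand (1990). Lemma 6 is a weighted relative of the separator theorems for string graphs and region intersection graphs (Fox and Pach 2010; Lee 2017). Its proof uses the standard sampling proof of the crossing lemma (Ajtai et al. 1982), which Biswal et al. (2010) carried over to excluded minors.

*Paper organization.* Section 2 fixes notation and explains why a structural assumption is needed. Section 3 presents the algorithm and derives Theorem 1 from a partition theorem. Section 4 proves the locality theorem, and Section 5 deduces the partition theorem. Section 6 lists open problems.

## 2 IC model and damping

Let $G=(V,E)$ be a directed graph with probabilities $pp:E\to[0,1]$. Give each edge an independent exponential *arrival time* of rate $\lambda_e=-\ln(1-pp(e))$. An edge of infinite rate arrives at time 0. An edge is *live* at intensity $t$ if it has arrived by time $t$, which has probability $pp_t(e)$.

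Let $\mathrm{Out}_t(S)$ be the set of nodes reachable from $S$ along live edges, including $S$ itself. By the live-edge description of the IC model (Kempe et al. 2003), the spread at intensity $t$ is $\sigma_t(S)=\mathbb E|\mathrm{Out}_t(S)|$. It is monotone and submodular in $S$ and nondecreasing in $t$, and $\sigma=\sigma_1$. Since seeds count as reached, $\mathrm{OPT}_t\ge k$. For a set function $f$ we write $f(z\mid B)=f(B\cup\{z\})-f(B)$. As usual, sampling an edge has unit cost.

We use five standard facts. The first is the exact form of prefix exclusion in the IC model.

**(F1)** The event $\mathrm{Out}_t(X)=D$ depends only on the edges whose tail is in $D$. Given this event, the edges of $G-D$ keep their original law, and every live path that ends outside $D$ lies in $G-D$.

**(F2)** If an increasing event of independent Boolean variables has probability $q$, then the probability that it has $s$ pairwise disjoint witnesses is at most $q^s$ (van den Berg and Kesten 1985).

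**(F3)** An edge is *pivotal* for an event if changing its state changes whether the event occurs. For an increasing event $\mathcal A$, Russo's formula (see Grimmett 1999) gives
$$\frac{d}{dt}\Pr\nolimits_t[\mathcal A]=\sum_{e:\lambda_e<\infty}\lambda_e(1-pp_t(e))\Pr\nolimits_t[e\text{ is pivotal for }\mathcal A].$$

**(F4)** For each $h$ there is $d_h$ such that every simple graph with more than $d_h$ times as many edges as nodes contains a subdivision of $K_{h^2}$ (Mader 1967).

**(F5)** For each $h$ and $\beta>0$, one can delete at most a $\beta$ fraction of the nodes of any $K_h$-minor-free graph so that every remaining component has $O_h(\beta^{-2})$ nodes. This is the separator theorem of Alon et al. (1990), applied recursively as in Lipton and Tarjan (1980).

Known reductions show that damping alone does not make the problem easy.

**Proposition 1** *Fix $\gamma\in(0,1)$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves spread $(1-1/e+\epsilon)\mathrm{OPT}_{1-\gamma}$ on all networks, or spread $\mathrm{OPT}_{1-\gamma}$ on all planar networks.*

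*Proof* Damping has no effect when all probabilities equal 1. For the first claim, encode maximum coverage by joining each set to many copies of each of its elements, and apply Feige (1998). For the second, take a planar graph, replace each edge by a new node, and direct both endpoints to that node. Then $k$ seeds reach $k$ plus the number of new nodes exactly when they form a vertex cover of the original graph. Planar vertex cover is NP-hard (Garey et al. 1976). □

## 3 Prefix local search and its guarantee

### 3.1 The algorithm

Fix $\epsilon,\gamma\in(0,1/2]$. We prove Theorem 1 with $16\epsilon$ in place of $\epsilon$, which suffices after rescaling. The following constants depend only on $\epsilon$ and $\gamma$:
$$M=\Big\lceil\frac{10}{\epsilon^2}\Big\rceil,\qquad \ell=\frac{52M}{\epsilon\gamma},\qquad M'=\Big\lceil 2M\ln\frac{80\ell}{\epsilon^2}\Big\rceil,\qquad J=\Big\lceil\frac{96M'\ell}{\epsilon}\Big\rceil,\qquad \delta=\frac{\gamma}{J+1}.$$
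Let $t_i=1-\gamma+i\delta$ for $0\le i\le J+1$, so that $t_{J+1}=1$. We use two averaged spreads:
$$F(S)=\frac1{J\delta}\int_{t_0}^{t_J}\sigma_t(S)\,dt,\qquad F^\sharp(S)=\frac1J\sum_{i=1}^J\sigma_{t_i}(S).$$
Both lie between $\sigma_{1-\gamma}(S)$ and $\sigma(S)$.

**Definition 1** (Prefix) Let $\mu=5\,\mathrm{OPT}/(\epsilon k)$. A set $B$ of at most $k$ nodes is a *prefix* if $F(z\mid B)+F^\sharp(z\mid B)\le\mu$ for every node $z$.

Draw $t$ uniformly from $[t_0,t_J)$, and draw the live edges at intensity $t$. Let $R_v$ be the set of nodes that reach $v$, including $v$.

**Definition 2** (Split node) Given $B$ and a partition of a set $U\subseteq V$, a node $v$ is *split* if $R_v$ avoids $B$ and meets at least two parts.

**Theorem 2** (Partition theorem) *There is $N=N(h,\epsilon,\gamma)$ with the following property. For every $K_h$-minor-free network, every prefix $B$ and every set $U$ of at most $2k$ nodes, there is a partition of $U$ into parts of size at most $N$ for which the expected number of split nodes is at most $6\epsilon\,\mathrm{OPT}$.*

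We prove this in Sects. 4 and 5. The partition is used only in the analysis. Algorithm 1 uses the swap size $r=\max\{3N^2,\lceil1/\epsilon\rceil\}$ and the tolerance $\zeta=\epsilon/10$.

**Algorithm 1** PrefixLocalSearch$(G,k)$

1. Sample $\Theta(n^3/\epsilon^2)$ live-edge graphs for each of $F$, $F^\sharp$ and $\sigma$. Let $\hat F$, $\hat F^\sharp$ and $\hat\sigma$ be the empirical spreads.
2. Choose a set $B$ of $\lfloor\epsilon k\rfloor$ nodes greedily for $\hat F+\hat F^\sharp$.
3. Let $A$ be any set of $k-|B|$ nodes.
4. While exchanging at most $r$ nodes of $A$ for equally many other nodes increases $\hat F(B\cup A)$ by more than $\zeta$, make the exchange.
5. Choose a set $S'$ of $k$ nodes greedily for $\hat\sigma$.
6. Return whichever of $B\cup A$ and $S'$ has the larger value of $\hat\sigma$.

*Time complexity.* Line 4 makes at most $n/\zeta$ exchanges, and each is found in time $n^{O(r)}$. For fixed $h$, the proof of Theorem 2 gives $r\le 2^{2^{\mathrm{poly}(1/(\epsilon\gamma))}}$.

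### 3.2 Approximation guarantee

*Proof of Theorem 1* By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ all three estimates are within $\zeta$ of the truth on every subset of $V$. Assume that this holds.

Let $O$ maximize $F$ among sets of size $k-|B|$. By submodularity, $F(O)\ge(1-\epsilon)\mathrm{OPT}_{1-\gamma}$. We claim that
$$F(B\cup A)\ge F(O)-7\epsilon\,\mathrm{OPT}.\tag{3.1}$$
If $k<1/\epsilon$, then $r\ge k$ and the claim follows from the stopping rule. So let $k\ge1/\epsilon$, which gives $|B|\ge\epsilon k/2$.

The function $\hat F+\hat F^\sharp$ is submodular, so its greedy gains do not increase. Hence, for every $z$,
$$F(z\mid B)+F^\sharp(z\mid B)\le\frac{2\,\mathrm{OPT}+2\zeta}{|B|}+4\zeta\le\mu .$$
Thus $B$ is a prefix. Apply Theorem 2 to $U=A\cup O$.

We first balance the parts. Each part $Q$ has an imbalance $|O\cap Q|-|A\cap Q|\in[-N,N]$, and the imbalances sum to zero. Order the parts so that each imbalance has the sign opposite to the current partial sum whenever that sum is nonzero. All partial sums then lie in $[-N,N]$, so some block of at most $2N+1$ consecutive parts has total imbalance zero. Merge that block, remove it, and repeat.

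We obtain at most $2k$ groups $Q_1,Q_2,\dots$, each with at most $r$ nodes and with imbalance zero. Merging creates no new split nodes. Each set $A_l=(A\setminus Q_l)\cup(O\cap Q_l)$ arises from a permitted exchange, so
$$\sum_l\big(F(B\cup A_l)-F(B\cup A)\big)\le 2k\cdot3\zeta\le\epsilon\,\mathrm{OPT}.\tag{3.2}$$

Fix a realization and a node $v$ with $R_v\cap B=\emptyset$. Let $\chi(S)$ indicate that $S$ meets $R_v$. Then
$$\sum_l\big(\chi(A_l)-\chi(A)\big)\ \ge\ \chi(O)-\chi(A)-\mathbf 1[v\text{ is split}].\tag{3.3}$$
Indeed, if $\chi(A)=0$, the left side counts the groups that meet $O\cap R_v$, so it is at least $\chi(O)$. If $\chi(A)=1$, the left side is $0$ or $-1$. It is $-1$ only if some group contains all of $A\cap R_v$ and none of $O\cap R_v$, and then either $\chi(O)=0$ or $v$ is split.

Sum (3.3) over $v$ and take expectations. With (3.2) and Theorem 2 this gives $F(B\cup O)-F(B\cup A)\le7\epsilon\,\mathrm{OPT}$, which implies (3.1).

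If $\mathrm{OPT}\le2\,\mathrm{OPT}_{1-\gamma}$, then (3.1) gives $\sigma(B\cup A)\ge(1-15\epsilon)\mathrm{OPT}_{1-\gamma}$. In every case, the greedy guarantee (Nemhauser et al. 1978) gives
$$\sigma(S')\ge(1-1/e)\mathrm{OPT}-2\zeta\ge\mathrm{OPT}/2,$$
which exceeds $\mathrm{OPT}_{1-\gamma}$ when $\mathrm{OPT}>2\,\mathrm{OPT}_{1-\gamma}$. Line 6 loses at most $2\zeta$, so both guarantees hold with $16\epsilon$ in place of $\epsilon$. □

### 3.3 Comparison with the undamped optimum

Call an edge *uncertain* if $pp(e)<1$. The *depth* of a reached node is the least number of uncertain edges on a live path to it from the seeds.

**Corollary 1** *Fix $h$ and $\epsilon>0$. On $K_h$-minor-free networks, the following are achievable in randomized polynomial time.*

*(a) For fixed $d\ge1$: spread $(1-2\epsilon)\mathrm{OPT}$, provided that for some optimal seed set the expected total depth of the reached nodes is at most $d\cdot\mathrm{OPT}$.*

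*(b) For fixed $\beta>0$: spread $\mathrm{OPT}_t-2\epsilon n$ at a given intensity $t$, for all $t\in(0,1]$ outside a set of measure at most $\beta$ that depends on the network and on $k$.*

*Proof* We may assume $\epsilon\le1/2$ and $\beta\le1$.

(a) Given that an edge is live at intensity 1, it fails to be live at intensity $1-\gamma$ with probability at most $\gamma$, and it never fails if $pp(e)=1$. Hence $\mathrm{OPT}_{1-\gamma}\ge(1-\gamma d)\mathrm{OPT}$. Take $\gamma=\epsilon/d$.

(b) Since $\mathrm{OPT}_t$ is nondecreasing and at most $n$, we have $\int_0^1(\mathrm{OPT}_t-\mathrm{OPT}_{(1-\gamma)t})\,dt\le\gamma n$. Take $\gamma=\epsilon\beta$, use Markov's inequality, and apply Theorem 1 to the network at intensity $t$. □

## 4 Local influence regions in the IC model

In this section the network is arbitrary. Fix a prefix $B$ and a set $U$ of at most $2k$ nodes, which we call *candidates*.

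**Definition 3** (Links) A *link* is a simple path in the underlying undirected graph whose endpoints are two distinct candidates. For nonnegative weights $x$ on links, let
$$\mathrm{cr}(x)=\sum_{P\cap P'\ne\emptyset}x(P)\,x(P'),$$
where the sum is over ordered pairs of links that share a node, including $P=P'$. For a partition $\Pi$ of $U$, let $\mathrm{cut}(x,\Pi)$ be the total weight of the links whose endpoints lie in different parts.

**Theorem 3** (Locality theorem) *There is $C=C(\epsilon,\gamma)$ such that, for every network, prefix $B$ and set $U$ of at most $2k$ nodes, there are link weights $x$ with the following two properties.*

*(a) $\mathrm{cr}(x)\le 2kC$.*

*(b) For every partition $\Pi$ of $U$, the expected number of split nodes is at most $4\epsilon\,\mathrm{OPT}+2\mu\cdot\mathrm{cut}(x,\Pi)$.*

### 4.1 Marked candidates and safe sets

For the analysis, *mark* each candidate independently with probability $g=1/(2M)$. Let $X$ consist of $B$ and the marked candidates. Put $\varphi(t)=\mathbb E|\mathrm{Out}_t(X)|$. Since $|X|\le3k$, we have $\varphi(t)\le3\,\mathrm{OPT}$ for $t\le1$.

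The *experiment* draws the marks, the arrival times, and an intensity $t$ uniform in $[t_0,t_J)$, all independently. Its *index* is the $i$ with $t\in[t_{i-1},t_i)$. We write
$$D=\mathrm{Out}_t(X),\qquad j_v=|R_v\cap U|,\qquad W_p=|\mathrm{Out}_t(p)\setminus D|\quad(p\in U).$$
Thus $W_p$ is the size of the influence region of $p$ after the cascade of $X$ has been excluded. Since $B$ is a prefix,
$$\mathbb E\sum_{p\in U}W_p\ \le\ \mathbb E\sum_{v:\,R_v\cap B=\emptyset}j_v\ =\ \sum_{p\in U}F(p\mid B)\ \le\ 2k\mu\ =\ \frac{10\,\mathrm{OPT}}{\epsilon}.\tag{4.1}$$
Set
$$c=(1-g)^{M'}\,2^{-1/\delta},\qquad u=J\mu/c .$$

**Definition 4** (Safe set) A set $K\subseteq V$ is *$i$-safe* if $\Pr[\mathrm{Out}_{t_i}(X)\cap K=\emptyset]\ge c$. A path is $i$-safe if its node set is. Within the experiment, *safe* means $i$-safe for the index $i$.

Safety is a deterministic property of a set, and subsets of $i$-safe sets are $i$-safe. Although a node may have a huge spread, its spread along safe paths is small.

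**Lemma 1** *For every $1\le i\le J$ and every node $z$, the expected number of nodes reached from $z$ by an $i$-safe live path at intensity $t_i$ is at most $u$.*

*Proof* Let $D'$ be an independent copy of $\mathrm{Out}_{t_i}(X)$. A given $i$-safe path avoids $D'$ with probability at least $c$. So $c$ times the expectation in question is at most the expected number of nodes that $z$ reaches in $G-D'$. By (F1), this number equals $\mathbb E\,\sigma_{t_i}(z\mid X)$. By submodularity it is at most $\sigma_{t_i}(z\mid B)\le JF^\sharp(z\mid B)\le J\mu$. □

Next we show that $R_v$ is rarely unsafe when $v\notin D$, because a slightly higher intensity would then connect $X$ to $v$.

**Lemma 2** *In the experiment,*
$$\mathbb E\sum_{v\notin D}j_v\,\mathbf 1[R_v\text{ is not safe}]\le\frac{\epsilon\,\mathrm{OPT}}{4\ell}.$$

*Proof* A node outside $D$ has no marked candidate in $R_v$. By (4.1), the nodes with $j_v>M'$ therefore contribute at most
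$$(1-g)^{M'}\cdot\frac{10\,\mathrm{OPT}}\epsilon\le\frac{\epsilon\,\mathrm{OPT}}{8\ell}.$$

For the other nodes, fix $t\in[t_{i-1},t_i)$, a node $v$, and a set $K$ that is not $i$-safe and has $|K\cap U|\le M'$. Consider the event $\mathcal K$ that $R_v=K$ and $K\cap X=\emptyset$, and suppose that it has positive probability. It depends only on the marks in $K$ and on which edges with head in $K$ have arrived by time $t$.

Let $\Lambda$ be the total rate of the edges entering $K$ whose tails are reached from $X\setminus K$ within $G-K$ at intensity $t_i$. Then $\Lambda$ is independent of $\mathcal K$. Considering the first edge by which a cascade could enter $K$, we get
$$c>\Pr[\mathrm{Out}_{t_i}(X)\cap K=\emptyset]=(1-g)^{|K\cap U|}\,\mathbb E e^{-t_i\Lambda}\ge(1-g)^{M'}\,\mathbb Ee^{-\Lambda}.$$
Hence $\mathbb Ee^{-\Lambda}<2^{-1/\delta}$, and Jensen's inequality gives $\mathbb Ee^{-\delta\Lambda}\le(\mathbb Ee^{-\Lambda})^\delta<1/2$.

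On $\mathcal K$, no edge entering $K$ has arrived by time $t$. Arrival times are memoryless and $t_{i+1}-t\ge\delta$. So, with conditional probability at least $1/2$, an edge counted in $\Lambda$ arrives by time $t_{i+1}$. In that case $v\in\mathrm{Out}_{t_{i+1}}(X)\setminus\mathrm{Out}_t(X)$.

Summing over $K$ and $v$ shows that, at intensity $t$, the expected number of nodes $v\notin D$ with $j_v\le M'$ and $R_v$ unsafe is at most $2(\varphi(t_{i+1})-\varphi(t_{i-1}))$. The average of this bound over $i$ is at most $4\varphi(1)/J\le12\,\mathrm{OPT}/J$. These nodes thus contribute at most $12M'\,\mathrm{OPT}/J\le\epsilon\,\mathrm{OPT}/(8\ell)$. □

### 4.2 Large regions carry little influence

A small expected size does not prevent a cascade from being very large on rare occasions. The next lemma shows that such occasions matter only if the cascade is very sensitive to the edge probabilities, or if it reaches many targets with unsafe sets $R_v$.

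**Lemma 3** *Consider any IC network with edge probabilities $q_e$, and any family of node sets, called safe, that is closed under taking subsets. Suppose that every node reaches at most $u$ nodes in expectation along safe live paths. Fix a node $p$, and let*

- *$W$ be the number of nodes reached from $p$;*
- *$W'$ be the number of those nodes $v$ for which $R_v$ is not safe;*
- *$\partial_eW$ be the number of nodes $v$ such that $e$ is pivotal for $p$ reaching $v$.*

*Put $I=\sum_eq_e(1-q_e)\,\mathbb E\,\partial_eW$. Then, for every $\ell\ge4$,*
$$\mathbb E\big[W\,\mathbf 1[W>\ell u]\big]\le\frac{2(\mathbb EW+I)}{\ell}+2\ell\,\mathbb EW'.$$

*Proof* We have $\mathbb EW\le u+\mathbb EW'$. If $\mathbb EW>2u$, then $\mathbb EW\le2\,\mathbb EW'$ and we are done. Assume that $\mathbb EW\le2u$.

Explore the cascade from $p$ one edge at a time. Step $s$ examines a new edge $e_s$ from a reached node to an unreached node $z_s$. Let $\mathcal F_s$ be the history after step $s$, and put
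$$Y_s=\mathbb E[W\mid\mathcal F_s],\qquad \Delta_s=\mathbb E[\partial_{e_s}W\mid\mathcal F_{s-1}],\qquad q_s=q_{e_s}.$$
The martingale $Y$ starts at $\mathbb EW$ and ends at $W$. At step $s$ it rises by $(1-q_s)\Delta_s$ if $e_s$ is live, and falls by $q_s\Delta_s$ otherwise. Each edge is examined at most once, so
$$\mathbb E\sum_sq_s(1-q_s)\Delta_s\le I.\tag{4.2}$$

Call step $s$ *big* if $\Delta_s>2u$. Let $T$ be the first big step whose edge is live, with $T=\infty$ if there is none.

If $e_s$ is pivotal for $v$, then $z_s$ reaches $v$ along a live path that avoids all nodes reached before step $s$. The edges of such a path are unexamined. In conditional expectation, at most $u$ nodes have a safe path of this kind. For each of the others, $R_v$ contains an unsafe path and is therefore unsafe. Hence, when $T$ is finite,
$$\mathbb E[W'\mid\mathcal F_T]\ge\Delta_T-u>\Delta_T/2>u.$$
It follows that
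$$\mathbb E\big[\Delta_T\mathbf 1[T<\infty]\big]\le2\,\mathbb EW',\qquad \Pr[T<\infty]\le\mathbb EW'/u.\tag{4.3}$$

Put $a=\ell u$. Define $\psi(y)=y^2/(2a)$ for $0\le y\le a$, and $\psi(y)=y-a/2$ for $y\ge a$. This function is nondecreasing and 1-Lipschitz, its derivative is $(1/a)$-Lipschitz, and $y-a/2\le\psi(y)\le y$. We bound $\mathbb E\psi(W)$ by following $\psi(Y_s)$.

- The initial value is at most $(\mathbb EW)^2/(2a)\le\mathbb EW/\ell$.
- A step $s\le T$ that is not big adds at most $q_s(1-q_s)\Delta_s^2/(2a)\le q_s(1-q_s)\Delta_s/\ell$ in conditional expectation. By (4.2), these steps add at most $I/\ell$.
- A big step $s\le T$ adds at most $q_s\Delta_s$ in conditional expectation, and it is step $T$ with conditional probability $q_s$. By (4.3), these steps add at most $2\,\mathbb EW'$.
- The steps after $T$ together add $\mathbb E[\psi(W)\mid\mathcal F_T]-\psi(Y_T)\le Y_T-\psi(Y_T)\le a/2$. By (4.3), their expected contribution is at most $(\ell/2)\,\mathbb EW'$.

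Thus $\mathbb E\psi(W)\le(\mathbb EW+I)/\ell+\ell\,\mathbb EW'$. The lemma follows because $y\,\mathbf 1[y>a]\le2\psi(y)$. □

Averaging over the intensity controls the sensitivity $I$.

**Lemma 4** *In the experiment, $\mathbb E\sum_{p\in U}W_p\,\mathbf 1[W_p>\ell u]\le\epsilon\,\mathrm{OPT}$.*

*Proof* Condition on $t$, $X$ and $D$. By (F1), $G-D$ is an ordinary IC network at intensity $t$. For $v\notin D$, the set $R_v$ is the same in $G-D$ as in $G$, and a candidate $p\notin D$ reaches exactly $W_p$ nodes of $G-D$. Since $t\le t_i$, Lemma 1 supplies the hypothesis of Lemma 3. Let $I_p$ be the quantity $I$ of that lemma for $p\notin D$, and let $I_p=0$ for $p\in D$.

We bound the mean of $\sum_pI_p$ for fixed $t$. Let $\mathcal E(p,v,e)$ be the event that $v\notin D$, that $p$ reaches $v$, and that every live path from $p$ to $v$ uses $e$. Whether $e$ is pivotal does not depend on its own state, so
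$$\mathbb E\Big[\sum_pI_p\ \Big|\ t\Big]=\sum_e(1-pp_t(e))\sum_v\sum_p\Pr\nolimits_t[\mathcal E(p,v,e)].$$

On $\mathcal E(p,v,e)$, the candidate $p$ is unmarked. Marking it multiplies the probability of the outcome by $g/(1-g)\ge g$. In the new outcome $R_v\cap X=\{p\}$, and $e$ is live and pivotal for $v\in\mathrm{Out}_t(X)$. Different candidates $p$ give disjoint sets of new outcomes. Therefore
$$\sum_p\Pr\nolimits_t[\mathcal E(p,v,e)]\le\frac{pp_t(e)}{g}\Pr\nolimits_t[e\text{ is pivotal for }v\in\mathrm{Out}_t(X)].$$

Since $pp_t(e)\le\lambda_e$, fact (F3) gives $\mathbb E[\sum_pI_p\mid t]\le\varphi'(t)/g$. The intensity is uniform on an interval of length $J\delta\ge\gamma/2$, so
$$\mathbb E\sum_pI_p\le\frac{6\,\mathrm{OPT}}{g\gamma}=\frac{12M\,\mathrm{OPT}}{\gamma}.$$

Now sum Lemma 3 over $p$. The sum of the quantities $W'$ is the random variable of Lemma 2. With (4.1) and $10/\epsilon\le M/\gamma$, the total is at most
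$$\frac2\ell\cdot\frac{13M\,\mathrm{OPT}}{\gamma}+2\ell\cdot\frac{\epsilon\,\mathrm{OPT}}{4\ell}=\epsilon\,\mathrm{OPT}.\qquad\square$$

### 4.3 Links rarely cross

For a fixed set $Z\subseteq V$, call a candidate a *visitor* of $Z$ if it reaches some node $z\in Z$ with $j_z\le M$.

**Lemma 5** *If $Z$ is $i$-safe, then at any intensity $t\le t_i$ the expected number of visitors of $Z$ is at most $M/(gc)$.*

*Proof* For each visitor $p$, choose a live path from $p$ to a node $z_p\in Z$ with $j_{z_p}\le M$. If the path of $p'$ meets the path of $p$, then $p'$ also reaches $z_p$. So each path meets at most $M-1$ others, and we can select at least a $1/M$ fraction of the paths so that they are pairwise disjoint. Make all these choices without looking at the marks.

Each selected path starts at a marked candidate with probability $g$. The paths that do so, together with their marks, are disjoint witnesses of the increasing event that some marked candidate reaches $Z$. This event has probability at most $1-c$. By (F2), the expected number of disjoint witnesses is at most $\sum_{s\ge1}(1-c)^s\le1/c$. □

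*Proof of Theorem 3* In the experiment, call a node $v$ *local* if $v\notin D$, $j_v\le M$, $R_v$ is safe, and $W_p\le\ell u$ for all $p\in R_v\cap U$.

For each local $v$ and each unordered pair of distinct candidates $p,q\in R_v$, choose live paths from $p$ to $v$ and from $q$ to $v$. Within their union, choose a link between $p$ and $q$. We say that the experiment *generates* this link, and we count with multiplicity. Define
$$x(P)=\frac1\mu\,\mathbb E[\text{number of times that }P\text{ is generated}].$$
A local node generates at most $Mj_v/2$ links. So (4.1) gives $\sum_Px(P)\le Mk$.

(a) The quantity $\mu^2\,\mathrm{cr}(x)$ is the expected number of intersecting pairs of links generated by two independent experiments. By symmetry, it is at most twice the contribution of the outcomes in which the index $i$ of the first experiment is at least the index of the second.

Fix the first experiment and one of its links, with node set $Z$. This set is $i$-safe, and the intensity of the second experiment is at most $t_i$. Suppose that a local node $v$ of the second experiment generates a link that meets $Z$ at a node $z$. Then $z$ lies on a live path from some $p\in R_v\cap U$ to $v$. Hence $j_z\le j_v\le M$, and $p$ is a visitor of $Z$. Moreover, $v$ is one of the $W_p\le\ell u$ nodes in the region of $p$.

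By Lemma 5, the second experiment therefore generates in expectation at most $M^2\cdot\ell u\cdot M/(gc)$ links that meet $Z$. Consequently
$$\mathrm{cr}(x)\le2\cdot Mk\cdot\frac{M^3\ell u}{gc\,\mu}=2kC,\qquad\text{where } C=\frac{M^4\ell J}{gc^2}.$$

(b) By (4.1), the expected number of split nodes with $j_v>M$ is at most $10\,\mathrm{OPT}/(\epsilon M)\le\epsilon\,\mathrm{OPT}$.

Given the live edges, a split node with $j_v\le M$ lies outside $D$ with probability at least $1-gM=1/2$. So it suffices to count the split nodes with $j_v\le M$ and $v\notin D$, and to double the result. In expectation:

- at most $\epsilon\,\mathrm{OPT}/(4\ell)$ of them have $R_v$ unsafe, by Lemma 2;
- at most $\epsilon\,\mathrm{OPT}$ of them lie in a region with $W_p>\ell u$, by Lemma 4;
- at most $\mu\cdot\mathrm{cut}(x,\Pi)$ of them are local, since a local split node generates a link whose endpoints lie in different parts.

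The total is at most $4\epsilon\,\mathrm{OPT}+2\mu\cdot\mathrm{cut}(x,\Pi)$. □

## 5 Partitioning minor-free networks

The excluded minor enters only through the following combinatorial lemma.

**Lemma 6** *For all $h\ge2$, $C\ge1$ and $\eta\in(0,1)$ there is $N$ with the following property. Let $U$ be a set of at most $\kappa$ nodes in an undirected $K_h$-minor-free graph, and let $x$ be link weights with $\mathrm{cr}(x)\le C\kappa$. Then $U$ has a partition $\Pi$ into parts of size at most $N$ with $\mathrm{cut}(x,\Pi)\le4\eta\kappa$.*

*Proof* We discard links in four steps, each of weight at most $\eta\kappa$. The final partition separates the endpoints of no surviving link.

*Step 1: crowded links.* Put $C_1=C/\eta$. Discard every link that meets links of total weight more than $C_1$. By the bound on $\mathrm{cr}(x)$, this discards weight at most $\eta\kappa$.

Links that end at the same candidate meet each other. So the surviving links have weight at most $C_1$ at each candidate, and at most $C_1\kappa$ in total. For a pair $e$ of candidates, let $x(e)\le C_1$ be the total weight of the surviving links that join it. Pairs of weight zero are ignored. A *random link* of $e$ is one of these links, drawn with probability proportional to its weight.

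*Step 2: weak pairs.* We first prove a claim. Let $H$ be a simple graph on a set of candidates, with one link chosen for each edge. Suppose that edges with no common endpoint have disjoint links. Then $|E(H)|\le d_h|V(H)|$.

Otherwise, by (F4), $H$ contains a subdivision of $K_{h^2}$. It therefore contains a subdivision of $K_h$ in which every subdivided edge is a path of at least three edges. For a branch node $a$, let $T_a$ be the union of the links of the subdivision's edges at $a$. For two branch nodes $a,b$, let $T_{ab}$ be the union of the links of the edges on their path, other than the first and the last.

All these sets are connected. The sets $T_a$ are pairwise disjoint, and so are the sets $T_{ab}$. Each $T_{ab}$ meets $T_a$ and $T_b$, and it meets no other $T_{a'}$. Shortest paths from $T_a$ to $T_b$ inside the sets $T_{ab}$ now exhibit a $K_h$ minor. This contradiction proves the claim.

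We may assume $d_h\ge1$. Put $\theta=\eta^2/(4d_h^2C_1)$ and $\rho=\sqrt{\theta/C_1}\le1$. Call a pair *weak* if $x(e)<\theta$, and let $w$ be the total weight of the weak pairs. Independently, select each weak pair with probability $x(e)/\theta$, give it a random link, and keep each candidate with probability $\rho$. Consider the selected pairs whose endpoints are both kept. Their expected number is $\rho^2w/\theta=w/C_1$.

Two such pairs *conflict* if they have four distinct endpoints and their links meet. The expected number of conflicts is at most
$$\frac{\rho^4}{\theta^2}\cdot\frac{C_1w}{2}=\frac{w}{2C_1}.$$
Delete one pair from each conflict and apply the claim. Taking expectations gives $w/(2C_1)\le d_h\rho\kappa$, that is, $w\le\eta\kappa$. Discard all links of weak pairs.

*Step 3: representatives.* At most $C_1\kappa/\theta$ pairs remain. Independently give each a random link, its *representative*. Conditioned on one representative, the expected number of other representatives that meet it is at most $C_1/\theta$.

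Put $\Delta=\lceil C_1^2/(\theta\eta)\rceil$. Discard each pair, with all its links, whose representative meets more than $\Delta$ others. By Markov's inequality, the expected discarded weight is at most $C_1\kappa\cdot C_1/(\theta\Delta)\le\eta\kappa$. Fix representatives for which this bound holds.

*Step 4: cells.* Color the remaining representatives with $\Delta+1$ colors so that intersecting ones have different colors. We divide their union into disjoint connected *cells*, treating the colors in order. When a representative $P$ is treated, there are two cases.

- If no node of $P$ is in a cell yet, then $P$ becomes a new cell, with *founder* $P$.
- Otherwise, each maximal run of unassigned nodes of $P$ joins the cell of an assigned node next to that run on $P$.

Representatives of one color are disjoint, so they do not interfere with each other.

Measure distances between representatives in their intersection graph, which has maximum degree at most $\Delta$. By induction, after $s$ colors every node of a cell lies on a representative within distance $s-1$ of the founder. Hence every representative that meets a final cell is within distance $\Delta+1$ of its founder. So each cell meets at most $L=(\Delta+1)^{\Delta+1}$ representatives.

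Contracting the cells and deleting all other nodes gives a $K_h$-minor-free graph with at most $C_1\kappa/\theta$ nodes. Apply (F5) to it with $\beta=\eta\theta/(LC_1^2)$. Discard each pair whose representative meets a deleted cell. The discarded weight is at most
$$\beta\cdot\frac{C_1\kappa}{\theta}\cdot L\cdot C_1=\eta\kappa .$$

Every surviving representative lies within one remaining component. For each component, let the endpoints of its surviving representatives form one part. These parts are disjoint and have size $O_h(L\beta^{-2})$. Put every other candidate in a part by itself. □

*Proof of Theorem 2* Take the weights of Theorem 3, and apply Lemma 6 with $\kappa=2k$ and $\eta=\epsilon^2/40$. The resulting partition satisfies
$$\mu\cdot\mathrm{cut}(x,\Pi)\le\frac{\epsilon^2}{10}\cdot2k\mu=\epsilon\,\mathrm{OPT}.$$
By Theorem 3(b), the expected number of split nodes is at most $6\epsilon\,\mathrm{OPT}$. Finally, $C\le2^{\mathrm{poly}(1/(\epsilon\gamma))}$, and for fixed $h$ the proof of Lemma 6 gives $N\le2^{\mathrm{poly}(C/\eta)}$. □

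## 6 Future work

The main open problem is to remove the damping. We use it to bound the sensitivity of the spread to the intensity, in Lemmas 2 and 4. At a critical intensity this sensitivity can be unbounded, and the value of a seed can come from rare and very large cascades. We do not know whether planar influence maximization has an approximation scheme in that regime.

A second problem is efficiency. Lemma 6 is wasteful, and the separator theorem of Lee (2017) is a natural tool for reducing $N$. It would be more valuable to find the partition directly and to obtain a running time of the form $f(h,\epsilon,\gamma)\,n^{O(1)}$.

Finally, online social networks do not usually exclude a small minor. Theorem 3 still applies to them, and the argument of Sect. 3.2 needs only a partition into small parts with few split nodes. Finding weaker structural conditions that provide such a partition could help to explain why simple local methods choose good seeds in practice.
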